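# Robust Group Lasso without the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust group lasso (RGL) recovers an $n\times L$ matrix with $k$ nonzero rows from sparsely corrupted measurements, taken with a separate random sensing matrix for each column. Its known guarantee deteriorates with the condition number of the sensing distributions. We prove that under the two main hypotheses of that guarantee, two-sided incoherence and random signs, the condition number can be removed. For sensing columns of unit energy and incoherence $\mu$, order $\mu(k\log N+\nu\log^2N)$ measurements per column suffice. Here $N$ is the largest dimension, and $\nu\in[k/L,k]$ measures how concentrated the signal is in one column. The bound is optimal, logarithms included. If either hypothesis is dropped, order $k^2$ measurements can be necessary.

## I. Introduction

Let $Y=[y_1,\dots,y_L]\in\mathbb R^{n\times L}$ have $k$ nonzero rows, and suppose that we observe
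$$M=[A_{(1)}y_1,\dots,A_{(L)}y_L]+S\in\mathbb R^{m\times L}.\tag{1}$$
The sensing matrices $A_{(i)}$ are known. The error matrix $S$ is unknown and has $k_\Omega$ nonzero entries, at most $k_{\max}$ of them in any column, or *channel*. Wei, Ling and Han [1] analyzed the RGL model
$$\min_{Y,S}\ \|Y\|_{2,1}+\lambda\|S\|_1\quad\text{subject to (1)}.\tag{2}$$

In their setting the rows of $\sqrt mA_{(i)}$ are independent copies of a vector $a$ with correlation matrix $\Sigma_{(i)}$, scaled so that its extreme eigenvalues are reciprocal. The entries of both $a$ and $\Sigma_{(i)}^{-1}a$ are bounded by $\sqrt\mu$, and the signs of $Y$ and $S$ are random. Their theorem asserts exact recovery at $\lambda=1/\sqrt{\log n}$ when $kL\le n$ and
$$k\lesssim\frac{m}{\mu\kappa\log^2n},\qquad k_\Omega\lesssim\frac m\mu,\qquad k_{\max}\lesssim\frac m\kappa,\tag{3}$$
where $\kappa=\max_i\sqrt{\lambda_{\max}(\Sigma_{(i)})/\lambda_{\min}(\Sigma_{(i)})}$.

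The factor $\kappa$ is inherited from a theory for arbitrary signs. The random signs of $Y$ are used in [1] for another purpose, namely to keep the entries of a dual variable small. This suggests a question: *once the signs are random, is the condition number needed at all?* We prove that it is not.

### A. From Isotropic to Ill-Conditioned Sensing

For one channel and $\Sigma=I$, Candès and Plan [2] showed that order $\mu k\log n$ measurements recover a fixed sparse vector, using the golfing scheme of Gross [3]. Li [4] and Nguyen and Tran [5] treated gross corruptions.

Kueng and Gross [6] allowed a general $\Sigma$ under two-sided incoherence, at the cost of a factor $\kappa$ or its restriction to sparse vectors. Rudelson and Zhou [7] assume a restricted eigenvalue bound, and Brugiapaglia *et al.* [8] assume Riesz bounds. All of these deteriorate as soon as one sparse direction is weakly measured.

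Random signs are a standard tool in the isotropic case [9]. In the anisotropic case, Ciuciu and Kazeykina [10] used them to obtain a bound of order $\Theta^2\log^2n$. No condition number appears there, but their parameter $\Theta$ is at least $k$ when single rows are sampled. For Gaussian rows, sign-dependent thresholds with general covariance follow from Gaussian comparison [11]. That method does not apply to the distributions considered here.

### B. Contribution and Paper Organization

This paper determines, up to a constant, how many measurements (2) needs in the worst case when the conditioning is unrestricted. On an explicit distribution with $\mu=16$, the bounds of [1], [6]–[8] and [10] require at least order $k^2$ measurements, whereas ours requires $O(k\log^2n)$. This improvement already occurs for one uncorrupted channel.

Section II states the guarantee (Theorem 1), its optimality (Theorem 2) and the necessity of its hypotheses (Theorem 3), followed by supporting inequalities (Lemmas 1–4). Section III gives exact and inexact dual certificates (Lemmas 5 and 6). Section IV constructs an inexact certificate (Theorem 4 and Lemma 7), which proves Theorem 1. Section V concludes. The longer proofs are in the appendices.

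### C. Notations

A prime denotes transposition, and $e_t$ is a standard basis vector. For a matrix, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The norms $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ are the sum and the maximum of the Euclidean norms of the rows. For a random variable, $|\xi|_q=(\mathbb E|\xi|^q)^{1/q}$. We assume $n\ge2$ and put $N=\max\{m,n,L\}$.

The true pair is $(\bar Y,\bar S)$. The row support of $\bar Y$ is $T$, with $|T|=k\ge1$. The supports of $\bar S$ and of its $i$-th column are $\Omega$ and $\Omega_i$. Coordinate projections are written $\mathcal P_T,\mathcal P_\Omega$, and so on, and $x_T$ is the restriction of $x$ to $T$.

Let $\bar V=[\bar v_1,\dots,\bar v_L]$ be obtained by scaling each nonzero row of $\bar Y$ to unit Euclidean norm. Define
$$\nu_i=\|\bar v_i\|_2^2,\qquad \nu=\max_i\nu_i .$$
Since $\sum_i\nu_i=k$, we have $k/L\le\nu\le k$.

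## II. Main Result of Exact Recovery

### A. Assumptions and Main Result

**Assumption 1.** The rows of $\sqrt mA_{(i)}$ are $a_{(i)1}',\dots,a_{(i)m}'$, where $a_{(i)r}$ has distribution $\mathcal F_i$. All $mL$ rows are independent.

**Assumption 2.** There are numbers $1\le\sigma\le\mu$ such that, for every $i$ and $a\sim\mathcal F_i$, the matrix $\Sigma_{(i)}=\mathbb E[aa']$ is invertible with diagonal entries at most $\sigma$, and almost surely
$$\|a\|_\infty\le\sqrt\mu,\qquad \|\Sigma_{(i)}^{-1}a\|_\infty\le\sqrt\mu.\tag{4}$$

The parameter $\sigma$ adds no restriction, since $\sigma=\mu$ is always allowed. Sensing columns of unit expected energy give $\sigma=1$. Under the scaling of [1] one may take $\sigma=\min\{\mu,\kappa\}$.

**Assumption 3.** The absolute values of the entries of $\bar Y$ and $\bar S$ are fixed. The signs of their nonzero entries are independent, uniform on $\{\pm1\}$, and independent of the sensing matrices.

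**Theorem 1.** *For each $\gamma\in(0,1)$ there is a constant $C=C(\gamma)$ with the following property. Suppose that Assumptions 1–3 hold, that $k_{\max}\le\gamma m$, and that*
$$m\ge C\mu\left(k\log N+\sigma k+\sigma\nu\log^2N\right),\tag{5}$$
$$\frac{C\mu\nu\log N}{m}\le\lambda^2\le\frac{m}{C\sigma\left(k_\Omega+k_{\max}\log N+\mu k\log^2N\right)}.\tag{6}$$
*Then $(\bar Y,\bar S)$ is the unique solution of (2) with probability at least $1-N^{-1}$.*

In the next two theorems, $c_0>0$ is an absolute constant, $n$ is sufficiently large, and $k$ is a power of two with $\log n\le k\le n^{1/10}$. We say that *RGL fails* if there is no $\lambda$ for which $(\bar Y,\bar S)$ solves (2).

**Theorem 2.** *Let $1\le\sigma\le\mu/16$ and $\mu,L\le n^{1/10}$. Let $\bar S=0$, and let the rows of $\bar Y$ in $T$ consist of independent random signs, so that $\nu=k/L$. If*
$$m\le c_0\mu\left(k\log n+\sigma k+\sigma\nu\log^2n\right),$$
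*then there are distributions satisfying Assumption 2 for which RGL fails with probability at least $n^{-1/2}$.*

**Theorem 3.** *Let $L=1$ and $\bar S=0$.*

*(i) There is a distribution satisfying Assumption 2 with $\mu=16$ and $\sigma=1$ such that, if the signal is positive on $T$ and $m\le c_0k^2\log n$, then RGL fails with probability at least $1/2$.*

*(ii) There is a distribution on $\{\pm1\}^n$ with $\mathbb E(\Sigma^{-1}a)_t^2\le2$ for every $t$ such that, under Assumption 3, RGL fails with probability at least $1/4$ whenever $m\le k^2/2$.*

*(iii) Let $a$ have any bounded distribution. Suppose that, under Assumption 3, the true pair solves (2) for a given $\lambda$ with probability at least $11/12$. Then there is a function $b$ with values in $\mathbb R^T$ such that $\mathbb E[a_Tb(a)']=I$ and $\|b(a)\|_2^2\le4\lambda^2m$ almost surely.*

Theorems 2 and 3 are proved in Appendix C.

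### B. Interpretations of Theorem 1 and Relations to Previous Works

First, Theorem 1 contains (3), up to constants, whenever $m\le n$. Indeed, take $\sigma=\min\{\mu,\kappa\}$ and $\lambda^2=1/\log n$. Then (3), with sufficiently small constants, implies (5) and (6). More generally, if $k_\Omega\le m\log N$ and (5) holds with $3C^2$ in place of $C$, then $\lambda^2=1/(3C\sigma\log N)$ satisfies (6). A channel may then have any fixed fraction $\gamma<1$ of its measurements corrupted, however large $\kappa$ is.

Second, $\kappa$ is not hidden in $\mu$. The distribution in Theorem 3(i) has $\mu=16$, and $\Sigma$ has the eigenvalue $1/(4k)$ with an eigenvector supported on $T$. For this distribution, *every* guarantee for (2) that covers all sign patterns needs order $k^2\log n$ measurements. With random signs, $O(k\log^2n)$ suffice.

Ill-conditioned examples with small $\mu$ are plentiful. Sample the rows of $\sqrt n\,O_1\operatorname{diag}(\pm d_j)O_2'$ uniformly, where the signs are random, $\sum_jd_j^2=n$, and $O_1,O_2$ are orthogonal with entries bounded by $\sqrt{2/n}$. By Hoeffding's inequality, Assumption 2 holds with high probability with $\sigma=2$ and
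$$\mu=O\Big(\log n\cdot\frac1n\sum_jd_j^{-2}\Big).$$
The cost thus depends on the average of the inverse eigenvalues of $\Sigma$, which can be far smaller than their maximum.

Third, the second bound in (4) is essential. Theorem 3(ii) shows that its mean-square version is not enough. Theorem 3(iii) shows that, for every distribution, recovery at a moderate $\lambda$ forces a bounded biorthogonal system on $T$ to exist.

Fourth, grouping helps. For bounded $\mu$, a signal spread evenly over $L\ge\log N$ channels needs order $k\log N$ measurements per channel. A channel decoded alone can need order $k\log^2N$. This comparison, like Theorem 2, concerns failure probability $N^{-1}$. We do not claim that the last term of (5) is needed for constant failure probability.

The proof has two new ingredients. A regularized dual vector removes the dependence on the largest eigenvalue. A moment norm on random residuals, used in place of the Euclidean norm, removes the dependence on the smallest. We combine them with the version of golfing in Yan *et al.* [12], developed for matrix completion. The averages over distinct samples in (11) and their representation by batches are theirs. Choosing the moment order inversely to the degree goes back to [13].

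No lemma of [1] is used. We note that the certificate constructed there has columns of the form $\Sigma_{(i)}^{-1}A_{(i)}'w_i$, whereas duality requires $A_{(i)}'w_i$.

### C. Measure Concentration Inequalities

Fix a channel and drop its index. Put $K=2\mu k$, $\Gamma=\Sigma_{TT}$ and $b(a)=\Sigma^{-1}a$. Define the *regularized dual vector* $c(a)\in\mathbb R^n$ and the matrix $\Pi$ by
$$c(a)_T=(\Gamma+I)^{-1}\big(a+b(a)\big)_T,\qquad c(a)_{T^c}=0,\qquad \Pi=\mathbb E[a\,c(a)'].$$
Consider the symmetric convex set
$$\mathcal X=\{x\in\mathbb R^n:\ \mathbb E\langle x,a\rangle^2\le1,\ \ \langle x,a\rangle^2\le K\text{ almost surely}\}.$$
For a random vector $z$ and an integer $s\ge1$, define
$$[\![z]\!]_s=\sup_{x\in\mathcal X}|\langle x,z\rangle|_{2s}.$$
Note that the supremum is taken outside the expectation.

**Lemma 1.** *We have $\mathcal P_T\Pi=\mathcal P_T$. The set $\mathcal X$ contains $c(a)/\sqrt K$ for every $a$ in the support of $\mathcal F$. It also contains $e_t/\sqrt\sigma$ and $(I-\Pi)'e_t/(2\sqrt\sigma)$ for every $t$. Finally, $[\![e_t]\!]_1\le\sqrt\mu$.*

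*Proof.* Since $\mathbb E[a\,b(a)']=I$, the $T\times T$ block of $\Pi$ is $(\Gamma+I)(\Gamma+I)^{-1}=I$. The columns of $\Pi$ outside $T$ vanish. This proves the first claim.

Whatever the spectrum of $\Gamma$, we have $\Gamma(\Gamma+I)^{-2}\preceq I/4$. As $\|(a+b(a))_T\|_2^2\le4\mu k$, it follows that
$$c(a)'\Sigma c(a)\le\mu k,\qquad \|c(a)\|_2\le2\sqrt{\mu k}.$$
Hence $|\langle c(a),\tilde a\rangle|\le K$ for every $\tilde a$ in the support, and $c(a)/\sqrt K\in\mathcal X$.

Assumption 2 gives $e_t/\sqrt\sigma\in\mathcal X$. If $t\in T$, then $(I-\Pi)'e_t=0$. If $t\notin T$, then $\beta=\Pi'e_t$ is supported on $T$, where it equals $(\Gamma+I)^{-1}\Sigma_{Tt}$. The Schur complement inequality $\Sigma_{tT}\Gamma^{-1}\Sigma_{Tt}\le\Sigma_{tt}\le\sigma$ gives $\beta'\Sigma\beta\le\sigma$ and $\|\beta\|_2^2\le\sigma/4$. Thus $\beta/\sqrt\sigma\in\mathcal X$, and convexity gives $(e_t-\beta)/(2\sqrt\sigma)\in\mathcal X$.

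Lastly, $|x_t|=|\mathbb E[\langle x,a\rangle b(a)_t]|\le\sqrt\mu$ for $x\in\mathcal X$. ∎

In the next two lemmas, $a_1,\dots,a_d$ are independent samples from $\mathcal F$.

**Lemma 2.** *For $x\in\mathcal X$, we have $\mathbb E\big(\sum_{r}\langle x,a_r\rangle^2\big)^s\le d(d+sK)^{s-1}$.*

**Lemma 3.** *Let $z$ be independent of the samples, and let $f:\mathbb R^n\to\mathbb R^n$ be linear. Suppose that $|\langle f(a),z\rangle|_{2s}\le\theta$ for every fixed $a$ in the support of $\mathcal F$. If $d\ge sK$, then*
$$\Big[\!\!\Big[\Big(\mathbb E[af(a)']-\frac1d\sum_{r=1}^da_rf(a_r)'\Big)z\Big]\!\!\Big]_s\le4\theta\sqrt{s/d}.$$

The last inequality combines the channels.

**Lemma 4.** *Let $\xi_1,\dots,\xi_L$ be independent, with $\mathbb E\xi_i^{2s}\le\alpha_i^2(sD^2)^{s-1}$ for $s=1,\dots,q$, where $D>0$. Then*
$$\Big|\big(\textstyle\sum_i\xi_i^2\big)^{1/2}\Big|_{2q}\le e\big(\sum_i\alpha_i^2+2eqD^2\big)^{1/2}.$$

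Lemmas 2–4 are proved in Appendix A.

## III. Exact and Inexact Dual Certificates

Put $\tau=\lambda/\sqrt m$. For $W\in\mathbb R^{m\times L}$, let $\mathcal A^*W$ be the matrix whose $i$-th column is $\sqrt mA_{(i)}'w_i=\sum_rw_{ri}a_{(i)r}$.

### A. Exact Dual Certificate

The following criterion is standard.

**Lemma 5 (Exact duality).** *The pair $(\bar Y,\bar S)$ solves (2) if and only if some $W$ satisfies*
$$\mathcal P_T\mathcal A^*W=\bar V,\quad \mathcal P_\Omega W=\tau\operatorname{sgn}\bar S,\quad \|\mathcal P_{T^c}\mathcal A^*W\|_{2,\infty}\le1,\quad \|\mathcal P_{\Omega^c}W\|_\infty\le\tau.\tag{7}$$
*The solution is unique if both inequalities are strict and each $\mathcal P_{\Omega_i^c}A_{(i)}$ is injective on vectors supported on $T$.*

*Proof.* After eliminating $S$, the objective is a finite convex function of $Y$. Condition (7) says that zero is a subgradient at $\bar Y$.

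Any feasible pair has the form $(\bar Y+H,\bar S-F)$ with $f_i=A_{(i)}h_i$. Use the subgradient inequality and the identity $\langle\mathcal A^*W,H\rangle=\sqrt m\langle W,F\rangle$. They show that the objective at this pair exceeds its value at $(\bar Y,\bar S)$ by at least
$$\big(1-\|\mathcal P_{T^c}\mathcal A^*W\|_{2,\infty}\big)\|\mathcal P_{T^c}H\|_{2,1}+\sqrt m\big(\tau-\|\mathcal P_{\Omega^c}W\|_\infty\big)\|\mathcal P_{\Omega^c}F\|_1.$$
Under the strict inequalities, every solution therefore has $\mathcal P_{T^c}H=0$ and $\mathcal P_{\Omega^c}F=0$. Injectivity gives $H=0$. ∎

### B. Inexact Dual Certificate

The usual inexact criterion relies on a near-isometry on $T$. We replace it by an approximate right inverse, for which crude norm bounds suffice.

**Lemma 6 (Inexact duality).** *Let $N\ge4$ and $\tau\ge N^{-2}$. Let $W^0$ satisfy $\mathcal P_\Omega W^0=\tau\operatorname{sgn}\bar S$, and put $[z_1,\dots,z_L]=\bar V-\mathcal A^*W^0$. Suppose that $G_i\in\mathbb R^{m\times n}$ and $B_i,R_i\in\mathbb R^{n\times n}$ satisfy, for every $i$,*
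$$\sqrt mA_{(i)}'G_i=I-B_i-R_i,\qquad \mathcal P_{\Omega_i}G_i=0,\qquad \mathcal P_TB_i=0,\tag{8}$$
$$\|G_i\|,\|B_i\|\le N^5,\qquad \|R_i\|\le N^{-35},\qquad \|z_i\|_2\le N^3,\tag{9}$$
$$\|\mathcal P_{\Omega^c}W^0\|_\infty\le\frac\tau4,\qquad \|G_iz_i\|_\infty\le\frac\tau4,\qquad \|[B_1z_1,\dots,B_Lz_L]\|_{2,\infty}\le\frac12.\tag{10}$$
*Then $(\bar Y,\bar S)$ is the unique solution of (2).*

*Proof.* Set $\tilde z_i=(I-R_i)^{-1}z_i$ and $w_i=w_i^0+G_i\tilde z_i$. By (8), the $i$-th column of $\mathcal A^*W$ is $\bar v_i-B_i\tilde z_i$, and both equalities in (7) hold.

By (9), $\|\tilde z_i-z_i\|_2\le2N^{-32}$. Replacing $z_i$ by $\tilde z_i$ therefore changes each entry of $G_iz_i$ and $B_iz_i$ by at most $2N^{-27}$. By (10), both inequalities in (7) are strict.

Finally, let $h$ be supported on $T$ with $\mathcal P_{\Omega_i^c}A_{(i)}h=0$. Multiplying the first identity in (8) by $h'$ gives $h'=h'R_i$, so $h=0$. ∎

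## IV. Construction of Dual Certificate

By Lemma 6, Theorem 1 follows from the next statement.

**Theorem 4.** *Under the hypotheses of Theorem 1, the conditions of Lemma 6 can be met with probability at least $1-N^{-1}$.*

Put $l=\lceil20\log N\rceil$ and $m_0=\lfloor(1-\gamma)m/2\rfloor$. For $C$ large, (5) gives $m_0\ge4000\,lK$. In each channel, fix disjoint sets $I_i,J_i\subset\Omega_i^c$ of size $m_0$.

The first step uses the ordinary dual vector $b(a)$, which is unbiased both on and off $T$:
$$w^0_{ri}=\begin{cases}\tau\operatorname{sgn}\bar s_{ri},&r\in\Omega_i,\\ \langle\Sigma_{(i)}^{-1}a_{(i)r},\bar v_i\rangle/m_0,&r\in I_i,\\ 0,&\text{otherwise.}\end{cases}$$
The residual $z_i$ is independent of the rows in $J_i$.

The later steps use $c(a)$. Drop the channel index, and let $X_r=\Pi-a_rc(a_r)'$. For $J'\subseteq J$, put $U_0(J')=I$ and
$$U_j(J')=\text{the average of }X_{r_1}\cdots X_{r_j}\text{ over all ordered tuples of distinct }r_1,\dots,r_j\in J'.\tag{11}$$
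The rows of $G$ outside $J$ are zero. Define its other rows, and the matrices $B$ and $R$, by
$$e_r'G=\frac1{m_0}\sum_{j=0}^{l-1}c(a_r)'U_j(J\setminus\{r\}),\qquad B=(I-\Pi)\sum_{j=0}^{l-1}U_j(J),\qquad R=U_l(J).$$
Since $a_rc(a_r)'=\Pi-X_r$, we obtain
$$\sqrt mA'G=\sum_{j=0}^{l-1}\big(\Pi U_j(J)-U_{j+1}(J)\big)=I-B-R.$$
Together with Lemma 1, this proves (8). The next lemma shows that the terms decay geometrically at a rate that does not depend on $\Sigma$.

**Lemma 7.** *Let $|J'|\ge m_0-1$, and let $z$ be independent of the rows in $J'$. If $sj\le2l$, then*
$$[\![U_j(J')z]\!]_s\le e^{-2j}[\![z]\!]_s.$$

*Proof.* We may assume $j\ge1$. Let $d=\lfloor|J'|/j\rfloor$, so that $d\ge|J'|/(2j)\ge s|J'|/(4l)\ge sK$.

Following [12], choose $j$ disjoint batches of size $d$ in $J'$ uniformly at random. Let $\bar X_1,\dots,\bar X_j$ be the batch averages of the $X_r$. By symmetry, $U_j(J')$ is the mean of $\bar X_1\cdots\bar X_j$ over this choice. By the triangle inequality, it suffices to treat fixed batches.

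The factors are then independent. If $\tilde z$ is independent of a batch, Lemma 1 allows us to apply Lemma 3 to it with $f=c$ and $\theta=\sqrt K[\![\tilde z]\!]_s$. Proceeding from right to left, each factor multiplies the norm by at most
$$4\sqrt{sK/d}\le\sqrt{64\,lK/(m_0-1)}\le e^{-2}.\qquad∎$$

Appendix B verifies (9) and (10), which completes the proof of Theorem 4.

## V. Conclusion

With two-sided incoherence and random signs, exact recovery by the RGL model does not depend on the conditioning of the sensing distributions. The worst-case number of measurements is given by (5), and it can become quadratic in $k$ if either hypothesis is removed. The results concern fixed supports and measurements without dense noise. We have not addressed stability under such noise, or the optimality of the range (6).

## Appendix A: Proofs of Lemmas 2–4

We use Khintchine's inequality for independent uniform signs $\epsilon_r$ in the form
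$$\mathbb E\Big(\sum_r\epsilon_rx_r\Big)^{2s}\le(2s-1)!!\,\|x\|_2^{2s}\le(2s)^{s-1}\|x\|_2^{2s}.$$

*Proof of Lemma 2.* Expand the power and sum over the indices one at a time. Given $j$ indices, the next one either repeats one of them or is new. Repetitions contribute a factor of at most $jK$ in total. New indices contribute at most $d$, by independence. The expectation is thus at most $\prod_{j=0}^{s-1}(d+jK)$. ∎

*Proof of Lemma 3.* Fix $x\in\mathcal X$ and put $\xi_r=\langle x,a_r\rangle\langle f(a_r),z\rangle$. Given $z$, these variables are i.i.d. Symmetrization and Khintchine's inequality give
$$\Big|\sum_r\big(\xi_r-\mathbb E[\xi_r\mid z]\big)\Big|_{2s}\le2\sqrt{2s}\,\Big(\mathbb E\big(\textstyle\sum_r\xi_r^2\big)^s\Big)^{1/(2s)}.$$
Now condition on the samples, and apply Minkowski's inequality in $z$. With Lemma 2, this yields
$$\mathbb E\big(\textstyle\sum_r\xi_r^2\big)^s\le\theta^{2s}\,\mathbb E\big(\sum_r\langle x,a_r\rangle^2\big)^s\le(2d\theta^2)^s.$$
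Dividing by $d$ finishes the proof. ∎

*Proof of Lemma 4.* Put $x=q/(\sum_i\alpha_i^2+2eqD^2)$. Since $s^{s-1}\le e^{s-1}s!$ and $exD^2\le1/2$,
$$\frac{x^q}{q!}\,\mathbb E\Big(\sum_i\xi_i^2\Big)^q\le\prod_i\sum_{s=0}^q\frac{x^s\,\mathbb E\xi_i^{2s}}{s!}\le\prod_i(1+2x\alpha_i^2)\le e^{2q}.$$
The claim follows from $q!\le q^q$. ∎

## Appendix B: Proof of Theorem 4

Here $\lesssim$ hides constants that depend only on $\gamma$, and $C$ is chosen large relative to them. In particular, $N\ge m$ is large.

For $0\le j<l$, let $s_j=\lceil l/(j+1)\rceil$. Then $s_j\le l$ and $js_j\le2l$. For any random variables $\zeta_0,\dots,\zeta_{l-1}$,
$$|\zeta_j|_{2s_j}\le e^{-2j}\rho\ \text{ for all }j\quad\Longrightarrow\quad\Pr\Big\{\sum_j|\zeta_j|>5\rho\Big\}\le le^{-2l}\le N^{-20}.\tag{12}$$
Indeed, Markov's inequality gives $\Pr\{|\zeta_j|>e^{1-j}\rho\}\le e^{-2s_j(j+1)}\le e^{-2l}$, and $\sum_je^{1-j}<5$.

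**① Bounding the initial residual.** Fix $i$, $x\in\mathcal X$ and $s\le l$. Write $\langle x,z_i\rangle=\phi_1-\phi_2$, where
$$\phi_1=\langle x,\bar v_i\rangle-\frac1{m_0}\sum_{r\in I_i}\langle x,a_r\rangle\langle b(a_r),\bar v_i\rangle,\qquad \phi_2=\tau\sum_{r\in\Omega_i}\operatorname{sgn}(\bar s_{ri})\langle x,a_r\rangle.$$
For each fixed $a$ in the support, the random signs and (4) give
$$|\langle b(a),\bar v_i\rangle|_{2s}\le\sqrt{2s\mu\nu_i}.$$
This estimate takes the place of an eigenvalue bound. Apply Lemma 3 with $f=b$ to $\phi_1$. Apply Khintchine's inequality and Lemma 2 to $\phi_2$. We get
$$\mathbb E\phi_1^{2s}\le\Big(\frac{32s^2\mu\nu_i}{m_0}\Big)^s,\qquad \mathbb E\phi_2^{2s}\le\tau^2|\Omega_i|\big(2s\tau^2(k_{\max}+sK)\big)^{s-1}.$$
Since $(\phi_1-\phi_2)^{2s}\le2\cdot4^{s-1}(\phi_1^{2s}+\phi_2^{2s})$ and $s^2\le4^{s-1}$,
$$[\![z_i]\!]_s^{2s}\le\alpha_i^2(sD^2)^{s-1}\qquad(1\le s\le l),\tag{13}$$
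where
$$\alpha_i^2=\frac{64\mu\nu_i}{m_0}+2\tau^2|\Omega_i|,\qquad D^2=\frac{512\,l\mu\nu}{m_0}+8\tau^2(k_{\max}+lK).$$
As $\alpha_i\le D$, we also have $[\![z_i]\!]_s\le D\sqrt l$.

**② Bounding the rows of $[B_1z_1,\dots,B_Lz_L]$.** Fix $t$ and $j<l$, and restore the channel indices. The variables
$$\xi_i=\frac{e^{2j}}{2\sqrt\sigma}\,e_t'(I-\Pi_i)U_j(J_i)z_i$$
are independent, because $\xi_i$ depends only on the rows and signs of channel $i$. By Lemmas 1 and 7 and by (13), they satisfy the hypothesis of Lemma 4 with $q=s_j$.

Apply (12), with $\zeta_j$ the Euclidean norm of the degree-$j$ part of row $t$. With probability at least $1-N^{-20}$, the squared norm of row $t$ is at most
$$100e^2\sigma\Big(\sum_i\alpha_i^2+2elD^2\Big)\lesssim\frac{\sigma\mu(k+\nu l^2)}m+\frac{\sigma\lambda^2(k_\Omega+lk_{\max}+l^2K)}m\lesssim\frac1C.$$
The last step uses (5) and (6). For large $C$, the norm is at most $1/2$.

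**③ Bounding the entries of $W^0$ and $G_iz_i$.** The lower bound in (6) reads $\tau^2\ge C\mu\nu\log N/m^2$. Apply Hoeffding's inequality in the signs of $\bar Y$, with a union bound over at most $N^2$ entries. With probability at least $1-2N^{-3}$,
$$\|\mathcal P_{\Omega^c}W^0\|_\infty\le\sqrt{10\mu\nu\log N}/m_0\le\tau/4.$$

Next fix $i$ and $r\in J_i$, and condition on $a_r$. This row is independent of $U_j(J_i\setminus\{r\})z_i$. Lemmas 1 and 7 give
$$\big|c(a_r)'U_j(J_i\setminus\{r\})z_i\big|_{2s_j}\le e^{-2j}D\sqrt{lK}.$$
By (12), with probability at least $1-N^{-20}$,
$$(G_iz_i)_r^2\le\frac{25\,lKD^2}{m_0^2}\lesssim\frac{lK}{m_0}\Big(\frac{l\mu\nu}{m_0^2}+\tau^2\,\frac{k_{\max}+lK}{m_0}\Big)\lesssim\frac{\tau^2}C.$$
For large $C$, this is at most $\tau^2/16$.

**④ The crude bounds.** Condition (6) and $\nu\ge1/L$ give $N^{-2}\le\tau\le1$. Each entry of $z_i$ has modulus at most $1+\mu k+\tau m\sqrt\mu\le N^2$, so $\|z_i\|_2\le N^3$.

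Apply Lemmas 1 and 7 with $s=1$ and $z$ a basis vector. The entries of $B_i$, $G_i$ and $R_i$ have $|\cdot|_2$-norms at most
$$3\sqrt{\sigma\mu}\le N,\qquad 2\sqrt{K\mu}/m_0\le1,\qquad \sqrt{\sigma\mu}\,e^{-2l}\le N^{-39},$$
respectively. Each of the three families has at most $N^3$ entries over all channels. Markov's inequality for their sums of squares shows that (9) holds with probability at least $1-3N^{-5}$.

**⑤ Total success probability.** A union bound over the $n$ rows in ②, the entries in ③ and the events in ④ bounds the failure probability by
$$(N+N^2)N^{-20}+2N^{-3}+3N^{-5}\le N^{-1}.\qquad∎$$

## Appendix C: Proofs of Theorems 2 and 3

All channels have the same distribution, and vectors are written as $(x_T,x_{T^c})$. Let $\varphi_1=\mathbf 1,\varphi_2,\dots,\varphi_k$ be the rows of a Hadamard matrix. Let $\epsilon,\eta$ be uniform signs, and let $\omega$ be uniform on $\{\pm1\}^{n-k}$. All random ingredients of a row are independent. The constant $c_0$ is fixed first, and then $n\to\infty$.

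For $d\ge\log n$ independent signs, we use the bound
$$\Pr\Big\{\sum_{r=1}^d\epsilon_r\ge\tfrac1{10}\sqrt{d\log n}\Big\}\ge n^{-1/4}.\tag{14}$$
To see this, split the sum into $q=\lfloor(\log n)/10\rfloor$ blocks of length at least $d/(2q)$. By the Paley–Zygmund inequality and symmetry, each block sum is at least half the square root of its length with probability at least $3/32$. If all blocks do so, the total is at least $\sqrt{qd/8}$.

**① An ill-conditioned distribution.** Let $\iota$ be uniform on $\{2,\dots,k\}$, and put $g=\epsilon\varphi_\iota+\eta\mathbf 1/k$. Then
$$\Sigma_g=\frac k{k-1}\Big(I-\frac{\mathbf 1\mathbf 1'}k\Big)+\frac{\mathbf 1\mathbf 1'}{k^2},\qquad \Sigma_g^{-1}g=\frac{k-1}k\epsilon\varphi_\iota+\eta\mathbf 1,\qquad \langle\mathbf 1,g\rangle=\eta.$$
The entries of $g$ and $\Sigma_g^{-1}g$, and the diagonal entries of $\Sigma_g$, are bounded by $2$. Nevertheless $\Sigma_g\mathbf 1=\mathbf 1/k$.

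Let $\chi$ be Bernoulli with mean $p=16\sigma/\mu$. Then Assumption 2 holds for
$$a=\frac{\chi}{\sqrt p}\Big(\frac g{2\sqrt\sigma},\ \sqrt\sigma\,\omega\Big).\tag{15}$$

**② Constraints on a certificate for (15).** Let $\log n\le d\le n^{1/3}$, and suppose that each channel has at most $d$ nonzero rows. Add independent nonzero rows, with dual weight zero, until each has exactly $d$. After multiplication by $\sqrt{\sigma/p}$, a certificate (7) yields $u_1,\dots,u_L\in\mathbb R^d$ with
$$\sum_ru_{ri}g_{ri}=2\sigma(\bar v_i)_T,\qquad \sum_i\langle u_i,\omega_{it}\rangle^2\le1\quad(t\notin T).\tag{16}$$
Here the $\omega_{it}$ are independent and uniform on $\{\pm1\}^d$. Let $\boldsymbol\eta\in\{\pm1\}^d$ collect the signs $\eta$ of channel 1.

We claim that, on an event of probability $1-o(1)$ depending only on the rows, every solution of the inequalities in (16) satisfies
$$\sum_i\|u_i\|_2^2\le2,\qquad \langle u_1,\boldsymbol\eta\rangle\le30\sqrt{d/\log n}.\tag{17}$$
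Bounds of this kind are known for random sign polytopes [14]. We give a direct proof.

Put $n_1=n-k$. The matrix $n_1^{-1}\sum_t\omega_{it}\omega_{it}'-I$ has mean squared Frobenius norm at most $d^2/n_1$. Hence all $L$ of these matrices have norm at most $1/2$, except with probability at most $4Ld^2/n_1=o(1)$. Averaging (16) over $t$ gives the first bound.

For the second bound, condition on $\boldsymbol\eta$. Let $\psi_t$ be the indicator of $\langle\omega_{1t},\boldsymbol\eta\rangle\ge\sqrt{d\log n}/10$. By (14), $p_1=\mathbb E\psi_t\ge n^{-1/4}$. By symmetry, the vector
$$\bar\omega=\frac1{n_1p_1}\sum_t\psi_t\omega_{1t}$$
has mean $\theta\boldsymbol\eta$ with $\theta\ge\frac1{10}\sqrt{(\log n)/d}$. Also $\mathbb E\|\bar\omega-\theta\boldsymbol\eta\|_2^2\le d/(n_1p_1)=o(1)$.

With probability $1-o(1)$, we therefore have $\|\bar\omega-\theta\boldsymbol\eta\|_2\le1/2$ and $\sum_t\psi_t\le2n_1p_1$. Then
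$$\theta\langle u_1,\boldsymbol\eta\rangle\le\langle u_1,\bar\omega\rangle+\tfrac12\|u_1\|_2\le3,$$
which proves (17). Taking the inner product of the equality in (16) with $\mathbf 1$ now gives
$$2\sigma\langle\mathbf 1,(\bar v_1)_T\rangle\le30\sqrt{d/\log n}.\tag{18}$$

**③ Proof of Theorem 2.** We distinguish which of $k\log n$, $\sigma k$ and $\sigma\nu\log^2n$ is largest.

If it is $k\log n$, we use the missing-row argument of [2], [13]. Take $a=(\sqrt\mu\,\chi\epsilon\varphi_\iota,\omega)$, with $\chi$ Bernoulli of mean $1/\mu$ and $\iota$ uniform on $\{1,\dots,k\}$. Then $\Sigma=I$. With probability $(1-1/(\mu k))^m\ge n^{-6c_0}$, every row of channel 1 is orthogonal to $(\mathbf 1,0)$. In that case (7) forces $\langle\mathbf 1,(\bar v_1)_T\rangle=0$, an independent event of probability at most $1/2$. So RGL fails with probability at least $n^{-6c_0}/2\ge n^{-1/2}$.

Otherwise the largest term is $\sigma Q$, with $Q=k$ or $Q=\nu\log^2n$. Use (15), and put $d=\lceil96c_0\sigma^2Q\rceil$. Since $\sigma Q\ge k\log n$, we have $96c_0\log^2n\le d\le n^{1/3}$. The expected number of nonzero rows in a channel is $pm\le d/2$. By Chernoff's bound, every channel has at most $d$ nonzero rows, except with probability at most $Le^{-d/6}=o(1)$. Thus ② applies.

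- Suppose $Q=k$. Since $\mathbb E\sum_{i,r}\langle g_{ri},(\bar v_i)_T\rangle^2\le2dk$, this sum is at most $4dk$ with probability at least $1/2$. Then (16), (17) and the Cauchy–Schwarz inequality give
$$2\sigma k=\sum_{i,r}u_{ri}\langle g_{ri},(\bar v_i)_T\rangle\le\sqrt{8dk}.$$
Hence $d\ge\sigma^2Q/2$.
- Suppose $Q=\nu\log^2n$. By (14), $\langle\mathbf 1,(\bar v_1)_T\rangle\ge\sqrt{\nu\log n}/10$ with probability at least $n^{-1/4}$, independently of the rows. Then (18) gives $d\ge\sigma^2Q/150^2$.

For small $c_0$, both conclusions contradict the definition of $d$. So with probability at least $n^{-1/2}$, no certificate exists for any $\lambda$. ∎

**④ Proof of Theorem 3.**

(i) Use (15) with $\mu=16$ and $\sigma=1$, and take $d=\lceil c_0k^2\log n\rceil$. Since $(\bar v_1)_T=\mathbf 1$, inequality (18) requires $d\ge k^2\log n/225$. This is false for small $c_0$, so RGL fails with probability $1-o(1)$.

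(ii) Take $a=(\epsilon\varphi_\iota,\omega)$, where $\Pr\{\iota=1\}=k^{-2}$ and the other values are equally likely. The matrix $\Sigma_{TT}$ has eigenvalue $1/k$ on $\varphi_1$ and $1+1/k$ on each other $\varphi_j$. Hence $\mathbb E(\Sigma^{-1}a)_t^2=(\Sigma^{-1})_{tt}\le2$. If $m\le k^2/2$, the value $\iota=1$ is never drawn with probability at least $1/2$. The first argument in ③ then gives failure probability at least $1/4$.

(iii) Let $v=(\bar v_1)_T$, and let $\mathcal E$ be the event of success. Let $w$ be the certificate (7) of least Euclidean norm on $\mathcal E$, and zero elsewhere. Define
$$b_0(a)=\sum_{r=1}^m\mathbb E[w_rv\mid a_r=a].$$
The entries of $v$ are orthonormal random variables independent of $a_r$, and $|w_r|\le\tau$. Bessel's inequality gives $\|b_0(a)\|_2\le m\tau$. Moreover,
$$\mathbb E[a_Tb_0(a)']=\mathbb E\Big[\sum_rw_r(a_r)_Tv'\Big]=\mathbb E[vv'1_{\mathcal E}]=:H.$$
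For a unit vector $x$, we have $\mathbb E\langle x,v\rangle^4\le3$. Hence $\mathbb E[\langle x,v\rangle^21_{\mathcal E^c}]\le\sqrt{3/12}=1/2$, and $H\succeq I/2$. The function $b=H^{-1}b_0$ has the required properties. ∎
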